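# Screening for interactions of any order with multiple randomly tilted studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal screening is usually justified by two assumptions: every important feature is marginally associated with the response, and the features are not too strongly correlated. We show that random differences between study populations can replace both. We consider $p$ categorical features and a bounded response whose regression function depends on the same $s$ features in every study, with arbitrary interactions. Each study samples from a fixed baseline population, reweighted by independent Gaussian log-weights on the feature levels, drawn around a common Gaussian center. Each active feature must have a minimal effect on the average regression function, and its conditional probabilities given the other features must be bounded below. The dependence among features is otherwise unrestricted.

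Fix the model constants and the error probability. Given $e^{O(s\log^3 s)}\log p$ studies with two observations each, thresholding the average within-study covariance retains every active feature and at most $e^{O(s\log^3 s)}$ features in total. If the studies have size $e^{O(s\log^3s)}$ and share a regression function, or satisfy a weaker coherence condition, a beam search finds the active set exactly in time $e^{O(s\log^3 s)}p\log p$. This is polynomial for $s=O\{\log p/(\log\log p)^3\}$. We also show that the averaging rule needs order $\log p$ studies, and that efficient statistical query algorithms need a number of studies or a precision exponential in $s$.

## 1 Introduction

Genetic and other biomedical questions are often examined in many cohorts, recruited from populations in which the features have different frequencies. These differences are usually treated as a nuisance. The outcome may also depend on the features through interactions, and the features may be strongly dependent. A method for such data should examine $p$ features in time roughly proportional to $p$, without losing those that act only in combination.

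Sure independence screening (Fan and Lv, 2008) and its extensions (Fan and Song, 2010; Li, Zhong and Zhu, 2012) have the required speed. Their guarantees assume a marginal signal for every active feature, and bounds on the size of the selected set typically involve the largest eigenvalue of the feature covariance. Bühlmann, Kalisch and Maathuis (2010) showed that marginal signals are almost surely nonzero in a linear model with random coefficients, as part of a property called partial faithfulness. Ma, Ren and Tseng (2017) brought screening to multiple studies with a common active set. They argued that random effects protect against false negatives and that additional studies remove false positives. Their theorems concern linear models and assume lower bounds on the marginal correlations. They discard a feature when its correlation is exactly zero in some study.

Outside the linear model the obstacle is computational. Finding the $s$ variables on which an arbitrary function depends is the junta problem. The known algorithms take time $p^{\Omega(s)}$ even for independent uniform features (Mossel, O'Donnell and Servedio, 2004; Valiant, 2015).

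Perturbing the feature distribution is known to help when that distribution has a special structure. For independent features with random means, Kalai and Teng (2008) and Kalai, Samorodnitsky and Teng (2009) obtained time polynomial in $p$ and $2^s$. Cornacchia, Mikulincer and Mossel (2025) gave related results for gradient methods. Arpe and Mossel (2008) used several product distributions with different biases, and suggested studying less restricted distributions. Chandrasekaran and Klivans (2025) treated Markov random fields with a perturbed external field, by first learning the dependency graph.

In this paper we assume no model for the dependence among features, only an overlap condition on the active ones. We place random effects on the populations: each study is an exponential tilt of a fixed baseline, and the Gaussian tilts scatter around a common random center. For categorical features and a bounded response we prove three results.

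1. The scatter controls false positives. The average within-study covariances have a sum of squares that is bounded independently of $p$ and of the baselines.
2. The random center prevents false negatives. Each feature with a minimal effect on the average regression function has an average covariance of at least $e^{-O(s\log^3s)}$, whatever the order of its interactions.
3. With enough studies and observations, and a coherence condition that holds for a common regression function, exact selection takes time $e^{O(s\log^3s)}p\log p$.

The last two statements hold with a fixed high probability and fixed model constants. Compared with the single-sample results above, we need many studies and lose a factor $\log^3 s$ in the exponent. In return, the feature distribution need not be learnable at all. Our constants are far too large to guide practical sample sizes.

Section 2 gives the model and Section 3 the screening procedure. Section 4 states its properties, and Section 5 treats exact selection. Section 6 contains two lower bounds and Section 7 a discussion. The theorems are proved in Section 8 and the lemmas in the Appendix.

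## 2 Model and Notation

Write $[q]=\{1,\dots,q\}$, with $q\ge2$. Let $X\in[q]^p$ and $Y\in[0,1]$. Study $k\in[K]$ has an unknown, nonrandom baseline law $Q^{(k)}$ for $(X,Y)$. For $t=(t_{ja})\in\mathbb R^{pq}$, define the tilted law
$$dQ^{(k)}_t(x,y)\ \propto\ \exp\Big(\sum_{j=1}^p t_{j,x_j}\Big)\,dQ^{(k)}(x,y).$$
This is a density ratio model in the sense of Anderson (1979). It arises when the probability of recruitment is log-additive in the features. A tilt leaves the law of $Y$ given $X$ unchanged.

Given the tilts, the studies are independent, and study $k$ has $n$ independent observations $(X_i^{(k)},Y_i^{(k)})$ from
$$P^{(k)}=Q^{(k)}_{\theta+\xi^{(k)}},\qquad \theta\sim N(0,\tau^2I),\quad \xi^{(k)}\sim N(0,\sigma^2I).\tag{2.1}$$
Here $\sigma,\tau\in(0,1]$, and $\theta,\xi^{(1)},\dots,\xi^{(K)}$ are independent and unobserved. Any fixed tilt can be absorbed into the baseline.

Let $m_k(t)$ be the mean of $Y$ under $Q^{(k)}_t$. With $\xi\sim N(0,\sigma^2I)$, put
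$$M(t)=\frac1K\sum_k E\,m_k(t+\xi),\qquad \gamma_{ja}=\frac{\partial M}{\partial t_{ja}}(\theta).$$
The derivative of $m_k$ in $t_{ja}$ is the covariance of $1\{X_j=a\}$ and $Y$ under $Q_t^{(k)}$. Hence
$$\gamma_{ja}=\frac1K\sum_kE\big[\operatorname{cov}_{P^{(k)}}(1\{X_j=a\},Y)\mid\theta\big].\tag{2.2}$$
All vector norms below are Euclidean.

## 3 Screening procedure with multiple studies

### 3.1 The two sources of randomness

Consider independent uniform signs and $Y=(1+X_1\cdots X_s)/2$, with $s\ge2$. Every marginal covariance is zero. After a tilt that gives $X_i$ mean $\mu_i$, the covariance of $X_1$ and $Y$ is $(1-\mu_1^2)\mu_2\cdots\mu_s/2$. Its expectation over studies vanishes at $\theta=0$, but not at a typical $\theta$. This is the role of the random center.

Next suppose that many inactive features are copies of one variable correlated with $Y$. Their independent tilts add up, so that variable is nearly constant within most studies and the covariances become small. For general baselines this does not happen, and many spurious covariances can remain large (Theorem 4). What remains true is that they cancel when averaged with their signs.

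### 3.2 Averaged covariance screening

**Step 1. Within each study.** Compute the sample covariance $\hat\gamma^{(k)}_{ja}$ of $1\{X_j=a\}$ and $Y$, with divisor $n-1$.

**Step 2. Across studies.** Set $\hat\gamma_{ja}=K^{-1}\sum_k\hat\gamma^{(k)}_{ja}$ and retain
$$\hat{\mathcal A}=\{j:\ \max_a|\hat\gamma_{ja}|\ge\eta/2\}.$$

The threshold $\eta$ is given below. The procedure takes $O(nKpq)$ operations and needs only marginal summaries from each study.

## 4 Theoretical properties

### 4.1 Assumptions and conditions

Fix $s\ge1$, $\delta\in(0,1/2]$ and $\Delta\in(0,1]$.

- **(C1) Common active set.** There is a set $\mathcal A\subseteq[p]$ with $|\mathcal A|\le s$ such that $E(Y\mid X)=f_k(X_{\mathcal A})$ under $Q^{(k)}$, for some $f_k:[q]^{\mathcal A}\to[0,1]$.
- **(C2) Overlap.** For all $j\in\mathcal A$, $a\in[q]$ and $k$, we have $Q^{(k)}(X_j=a\mid X_{-j})\ge\delta$ almost surely.
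- **(C3) Signal.** Let $\bar f=K^{-1}\sum_kf_k$. For each $j\in\mathcal A$ there are $y,y'\in[q]^{\mathcal A}$, differing only at $j$, with $|\bar f(y)-\bar f(y')|\ge\Delta$.

Condition (C1) allows all interactions and allows the effects to vary between studies. Condition (C2) prevents the other features from determining an active one. It puts no restriction on the joint law of the inactive features. Condition (C3) asks for an effect in just one configuration of the other active features.

For an error probability $\alpha\in(0,1)$, put
$$L=\log\frac{32\,sq}{\alpha\delta\Delta\sigma\tau},\qquad R=4L,\qquad \lambda=\frac{2300L^3}{\sigma^2},\qquad \eta=e^{-\lambda s}.\tag{4.1}$$
We treat these tuning constants as known. With the other parameters fixed, $\lambda=O(\log^3s)$ as $s$ grows.

### 4.2 Control of false positives

**Theorem 1.** For all baselines and every $\theta$,
$$\sum_{j=1}^p\sum_{a=1}^q\gamma_{ja}^2\le\frac1{4\sigma^2}.$$

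This bound replaces the usual eigenvalue condition. It is a short application of a classical Gaussian variance inequality (Cacoullos, 1982). Related bounds are used for random fields in statistical mechanics (Aizenman and Wehr, 1990).

### 4.3 Partial faithfulness and sure screening

The main difficulty is to show that averaging does not cancel the active features as well. For independent features the covariances are polynomials in the feature means. Here $M$ is an average of ratios whose denominators are unknown and vary from study to study.

**Theorem 2.** Under (2.1) and (C1)–(C3), with probability at least $1-\alpha/2$ over $\theta$,
$$\min_{j\in\mathcal A}\ \max_a|\gamma_{ja}|\ \ge\ e^{-\lambda s}.$$

**Corollary 1.** Assume (2.1) and (C1)–(C3). Let $n\ge2$ and $K\ge8e^{2\lambda s}\log(4pq/\alpha)$. With probability at least $1-\alpha$,
$$\mathcal A\subseteq\hat{\mathcal A}\qquad\text{and}\qquad|\hat{\mathcal A}|\le4\sigma^{-2}e^{2\lambda s}.$$

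**Remark 1.** Both results remain true if (C1) is relaxed to $|E(Y\mid X)-f_k(X_{\mathcal A})|\le\Delta/8$. This allows a bounded contribution from the other features, or an error from grouping continuous features into $q$ levels.

## 5 Algorithms for variable selection with multiple studies

Trying every subset of $\hat{\mathcal A}$ of size at most $s$ costs $e^{O(\lambda s^2)}$. We now reduce the exponent to $O(\lambda s)$.

### 5.1 Reweighted means and their contrasts

A *pattern* $\pi$ is a set of pairs $(j,a)$ with distinct indices $j$. These indices form its support. We identify a configuration in $[q]^T$ with a pattern supported on $T$. Let $u_\pi\in\mathbb R^{pq}$ equal $R$ on the coordinates in $\pi$ and zero elsewhere.

For $U\subseteq[p]$, $x\in[q]^U$ and a pattern $\pi$ supported outside $U$, define
$$w_i^{(k)}=1\{X^{(k)}_{iU}=x\}\exp\big[-R\,\#\{(j,a)\in\pi:X^{(k)}_{ij}\ne a\}\big],$$
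$$\hat M(\pi\mid x)=\frac1K\sum_k\frac{\sum_iw_i^{(k)}Y_i^{(k)}}{\sum_iw_i^{(k)}},$$
with $0/0=0$. We write $\hat M(\pi)$ when $U=\emptyset$. The score of a nonempty pattern given $U$ is
$$\hat S(\pi\mid U)=\Big[\sum_{x\in[q]^U}\Big\{2^{-|\pi|}\sum_{\pi'\subseteq\pi}(-1)^{|\pi|-|\pi'|}\hat M(\pi'\mid x)\Big\}^2\Big]^{1/2}.$$

### 5.2 Beam search

**Algorithm 1.** Put $W=\lceil e^{4\lambda}\rceil$.

- **Step 1. Define Beam$(U,r)$.** Start from the empty pattern and repeat the following $r$ times. Extend each current pattern in all possible ways by one pair whose index is outside $U$ and outside its support. Keep the $W^r$ distinct extensions with the largest $\hat S(\cdot\mid U)$, or all of them if there are fewer. Return the supports of the final patterns.
- **Step 2. Build candidates.** Set $\mathcal U_0=\{\emptyset\}$. For $l=1,\dots,s$, set
$$\mathcal U_l=\{U\cup T:\ 1\le r\le l,\ U\in\mathcal U_{l-r},\ T\in\text{Beam}(U,r)\}.$$
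Let $\mathcal U=\mathcal U_0\cup\dots\cup\mathcal U_s$.
- **Step 3. Select.** Call $U\in\mathcal U$ *stable* if $|\hat M(\pi)-\hat M(\pi')|\le\Delta/2$ for every $V\in\mathcal U$ and all $\pi,\pi'\in[q]^{U\cup V}$ that agree on $U$. Return a smallest stable set, or $\emptyset$ if there is none.

The idea of growing interactions one feature at a time, with orthogonality limiting the list, is due to Kalai and Teng (2008) and Kalai, Samorodnitsky and Teng (2009). Their orthogonality comes from independence of the features. Ours comes from independence of the tilts.

For $U\subseteq\mathcal A$ and $x\in[q]^U$, let $\operatorname{osc}(f\mid x)$ be the maximum minus the minimum of $f$ over configurations extending $x$. Put $b(x)=K^{-1}\sum_k\operatorname{osc}(f_k\mid x)$.

- **(C4) Coherence.** $\operatorname{osc}(\bar f\mid x)\ge\Delta\,b(x)$ for all such $U$ and $x$.

This holds when $f_k=a_k+b_kf$ with $b_k\ge0$, and so for every common regression function. It also follows from (C3) when all the $f_k$ are additive.

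**Theorem 3.** Assume (2.1) and (C1)–(C3). Let $n\ge e^{5\lambda s}$ and $K\ge e^{5\lambda s}\log(ep)$. There is an absolute constant $C$ such that the following hold.

(i) Under (C4), Algorithm 1 returns $\mathcal A$ with probability at least $1-\alpha$. It uses at most $nKp\,e^{C\lambda s}$ arithmetic operations.

(ii) Without (C4), apply Step 3 to all subsets of $\hat{\mathcal A}$ of size at most $s$. With probability at least $1-2\alpha$, this returns $\mathcal A$ within $CnK(pq+e^{C\lambda s^2})$ operations.

At the smallest permitted $n$ and $K$, with the other parameters fixed, the cost in (i) is $e^{O(s\log^3s)}p\log p$.

## 6 Lower bounds

The first bound shows that averaged screening needs both many studies and the signs of their covariances. In this section $q=2$ and the levels are $\pm1$. Write $c_j^{(k)}=\operatorname{cov}_{P^{(k)}}(X_j,Y)$.

**Theorem 4.** There are positive constants $c,C,\Delta,p_0$, depending only on $\sigma$ and $\tau$, with the following property. For all $p\ge p_0$ and $K\ge1$, there are baselines with a common regression function that satisfy (C1)–(C4) with $\mathcal A=\{1,2\}$ and $\delta=1/4$, and for which, with probability at least $c$, both of the following occur.

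(i) At least $cp$ inactive features have $\sum_k(c_j^{(k)})^2>\sum_k(c_1^{(k)})^2$.

(ii) At least $\lfloor cpe^{-CK}\rfloor$ inactive features have $|\sum_kc_j^{(k)}|>|\sum_kc_1^{(k)}|$.

Thus ranking by sums of squared covariances can fail for every $K$, even with unlimited observations per study. Ranking by averages can fail when $K=o(\log p)$, which matches the dependence on $p$ in Corollary 1.

The second bound concerns the dependence on $s$. A *statistical query* of tolerance $\nu$ names a study $k$ and a function $g(X,Y)\in[-1,1]$, and receives $E_{P^{(k)}}g$ up to error $\nu$. We adapt the argument of Blum et al. (1994).

**Theorem 5.** Let $\mathcal A$ be a uniformly random $s$-subset of $[p]$, independent of the tilts. In every baseline let $X$ be uniform and $Y=(1+\prod_{j\in\mathcal A}X_j)/2$. Let $\nu\ge2e^{-s/120}$. There are valid answers under which any algorithm making $N$ queries, even one that knows all the tilts, finds $\mathcal A$ with probability at most
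$$Ke^{-s/13}+(2N\nu^{-2}+1)(4s/p)^{s/2}.$$

When $s\le\sqrt p$ is large, a successful algorithm with $p^{o(s)}$ queries therefore needs $K$ or $1/\nu$ to be exponential in $s$. In this sense the exponent in Theorem 3(i) is optimal up to the factor $\log^3s$.

## 7 Discussion

Under model (2.1), the two benefits that Ma, Ren and Tseng (2017) attributed to multiple studies hold without linearity or an assumed marginal signal. The model does make substantive demands. Every feature receives its own independent tilt, and the baselines, including the regression functions, are fixed before the tilts are drawn. Differences between studies that are confined to a few directions are not covered.

We do not know whether the factor $\log^3s$ can be removed. Two of the logarithms come from moving a Gaussian tilt a distance of order $\log s$, and the third comes from a minimum modulus estimate. We also do not know whether the exponential cost can be placed entirely on $n$, leaving $K$ polynomial in $s$ and $\log p$.

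## 8 Proofs

We call $(j,a)$ an active coordinate if $j\in\mathcal A$. From (4.1),
$$L>4.8,\qquad sq/\delta\le\Delta e^L/32,\qquad sq\,e^{-L}\le\alpha\Delta\tau/64.\tag{8.1}$$
Since $e^{-L}\le\tau$, we may write $\theta=\theta'+\zeta$ with independent centered Gaussian summands. Here $\zeta$ is $N(0,e^{-2L}I)$ on the active coordinates and zero elsewhere. Let
$$E_0=\{|\theta'_{ja}|\le L\text{ on the active coordinates}\}\cap\{\|\zeta\|\le1\}.$$
The Gaussian tail bound and Markov's inequality give $P(E_0^c)\le3sq\,e^{-2L}$. Hence
$$P(E_0^c)+se^{-2L}\le\alpha/2.\tag{8.2}$$

For $U\subseteq\mathcal A$ and $x\in[q]^U$, define $m_k(t\mid x)$ and $M(t\mid x)$ as in Section 2, using the conditional mean of $Y$ given $X_U=x$. This event has positive probability by (C2). For a function $H$ on $\mathbb R^{pq}$, put
$$D_\pi H(t)=2^{-|\pi|}\sum_{\pi'\subseteq\pi}(-1)^{|\pi|-|\pi'|}H(t+u_{\pi'}).$$
Call $H$ a *Gaussian average* if $H(t)=E\,h(t+\xi)$ for a measurable scalar or vector function $h$ with $\|h\|\le1$ everywhere. In that case $D_\pi H$ is also a Gaussian average.

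We use five lemmas, proved in the Appendix.

**Lemma 1.** If $H$ is a Gaussian average, then $\sum_{|\pi|=i}\|D_\pi H(t)\|^2\le e^{\lambda i}$ for all $t$ and $i\ge1$.

**Lemma 2.** Assume (C1) and (C2), and let $|t_{ja}|\le L+1$ on the active coordinates. Let $U\subseteq\mathcal A$ and $x\in[q]^U$. Let $\pi$ be a pattern whose support avoids $U$ and contains $\mathcal A\setminus U$. If $y\in[q]^{\mathcal A}$ is the configuration specified by $x$ and $\pi$, then
$$|M(t+u_\pi\mid x)-\bar f(y)|\le\Delta^2b(x)/200.$$

**Lemma 3.** Fix $\theta'$, an integer $1\le r\le s$ and a scalar Gaussian average $F$. Suppose that $|F(\theta'+u)|\ge e^{-3Lr}$ for some $u$ supported on the active coordinates with $\|u\|\le R\sqrt r$. Then
$$P_\zeta\{\|\zeta\|\le1,\ |F(\theta'+\zeta)|<e^{-\lambda r}\}\le e^{-2L}.$$

**Lemma 4.** Assume (C1), (C2) and the bounds on $n,K$ in Theorem 3. Fix $\theta$ with $|\theta_{ja}|\le L+1$ on the active coordinates. With conditional probability at least $1-\alpha/2$,
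$$|\hat M(\pi\mid x)-M(\theta+u_\pi\mid x)|\le e^{-2\lambda s}$$
for all $U\subseteq\mathcal A$, all $x\in[q]^U$, and all $\pi$ supported outside $U$ with $|\pi|\le2s$.

**Lemma 5.** Let $v\in(0,1]$ and $g\sim N(0,v^2I_m)$. For all sufficiently large $m$ there are $z_1,\dots,z_N\in\{\pm1\}^m$ such that the probability weights $w_a\propto e^{g\cdot z_a}$ and the mean $\bar z=\sum_aw_az_a$ satisfy
$$E\sum_aw_a^2\|z_a-\bar z\|^2\ge c_0m,$$
where $c_0>0$ is an absolute constant.

### Proof of Theorem 1

Let $Z=K^{-1}\sum_km_k(\theta+\xi)\in[0,1]$. Gaussian integration by parts gives $E(Z\xi_{ja}/\sigma)=\sigma\gamma_{ja}$. The variables $\xi_{ja}/\sigma$ are centered and orthonormal. By Bessel's inequality, $\sigma^2\sum\gamma_{ja}^2\le\operatorname{var}Z\le1/4$. ∎

### Proof of Theorem 2

Fix $\theta'$ satisfying the bound in $E_0$. Fix $j\in\mathcal A$ and take $y,y'$ from (C3). Lemma 2 with $U=\emptyset$ gives
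$$|M(\theta'+u_y)-M(\theta'+u_{y'})|\ge2\Delta/3.\tag{8.3}$$
The relaxation in Remark 1 changes each term by at most $\Delta/8$. Since $1-1/4-1/100>2/3$, (8.3) holds in that case too.

Let $\pi$ be the common part of $y$ and $y'$. The path from $u_y$ to $u_\pi$ to $u_{y'}$ consists of two segments of length $R$, each parallel to a coordinate of feature $j$. By the mean value theorem, there are a level $a$ and a point $u$ on this path with
$$\Big|\frac{\partial M}{\partial t_{ja}}(\theta'+u)\Big|\ge\frac{\Delta}{3R}\ge e^{-3Ls}.$$
The point $u$ is supported on the active coordinates, and $\|u\|\le R\sqrt s$.

The function $\partial M/\partial t_{ja}$ is a Gaussian average, because the covariances are bounded by $1/4$. Apply Lemma 3 with $r=s$. A union bound over $j$, followed by (8.2), completes the proof. ∎

### Proof of Corollary 1

Given $\theta$, the variables $\hat\gamma_{ja}^{(k)}$ are independent over $k$ and lie in $[-1/2,1/2]$. Their average has mean $\gamma_{ja}$ by (2.2). Hoeffding's inequality gives
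$$P\big(\max_{j,a}|\hat\gamma_{ja}-\gamma_{ja}|>\eta/4\big)\le2pq\,e^{-K\eta^2/8}\le\alpha/2.$$
Outside this event and the exceptional event of Theorem 2, every active feature is retained. Every retained feature then has $\max_a|\gamma_{ja}|\ge\eta/4$. By Theorem 1 there are at most $4/(\sigma\eta)^2$ such features. ∎

### Proof of Theorem 3

We first assume (C4) and show that $\mathcal A\in\mathcal U$. This is trivial if $\mathcal A$ is empty. Fix $\theta'$ satisfying the bound in $E_0$.

*A large contrast exists.* Let $U\subsetneq\mathcal A$ and put $B_U=\{\sum_{x\in[q]^U}b(x)^2\}^{1/2}$. Applying (C3) to a feature in $\mathcal A\setminus U$ shows that $B_U\ge\Delta$. Define a vector function with coordinates
$$H_U(t)_x=\frac1{B_U}\Big\{M(t\mid x)-\frac1K\sum_k\min_{y\supseteq x}f_k(y)\Big\},\qquad x\in[q]^U.$$
Each $m_k(t\mid x)$ is a convex combination of the values $f_k(y)$ with $y\supseteq x$. So $H_U$ is a Gaussian average.

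For each $x$, choose completions $y,y'\in[q]^{\mathcal A\setminus U}$ that maximize and minimize $\bar f$. Lemma 2 and (C4) give
$$|H_U(\theta'+u_y)_x-H_U(\theta'+u_{y'})_x|\ge\frac{\Delta\,b(x)}{2B_U}.$$
By inclusion–exclusion, $H_U(\theta'+u_y)=\sum_{\pi\subseteq y}2^{|\pi|}D_\pi H_U(\theta')$. Therefore
$$\frac{\Delta\,b(x)}{2B_U}\le\sum_\pi2^{|\pi|}|D_\pi H_U(\theta')_x|,$$
where the sum is over all nonempty patterns supported in $\mathcal A\setminus U$. Taking norms over $x$ yields
$$\Delta/2\le\sum_\pi2^{|\pi|}\|D_\pi H_U(\theta')\|.$$
At most $(sq)^r$ of these patterns have size $r$, and $\sum_{r\ge1}(2sq\,e^{-L})^r<\Delta/2$ by (8.1). Hence one of them, of some size $r\ge1$, satisfies
$$\|D_\pi H_U(\theta')\|\ge e^{-Lr}.\tag{8.4}$$
The exponent depends on the number $r$ of new features, and this is what keeps the total branching small.

*Its initial segments have large contrasts at $\theta$.* Order the pairs of $\pi$ and let $\pi_i$ consist of the first $i$. We have $D_\pi=D_{\pi\setminus\pi_i}D_{\pi_i}$, and the first operator is an average of signed translates. By (8.4), some $\pi'\subseteq\pi\setminus\pi_i$ satisfies
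$$\|D_{\pi_i}H_U(\theta'+u_{\pi'})\|\ge e^{-Lr}.$$
Project $D_{\pi_i}H_U$ on the direction of this vector and apply Lemma 3. On $\{\|\zeta\|\le1\}$, outside an event of probability at most $e^{-2L}$, we obtain
$$\|D_{\pi_i}H_U(\theta)\|\ge e^{-\lambda r}.\tag{8.5}$$

Start at $U=\emptyset$ and repeatedly add the support of the pattern in (8.4) until $U=\mathcal A$. This chain depends on $\theta'$ but not on $\zeta$. Its patterns have $|\mathcal A|\le s$ initial segments in total. By (8.2) and Lemma 4, there is an event of probability at least $1-\alpha$ on which $E_0$, all the inequalities (8.5) along the chain, and the conclusion of Lemma 4 hold. We work on this event.

*The beam keeps these segments.* Consider one step $(U,\pi,r)$ of the chain. For every nonempty pattern $\varpi$ of size at most $s$ supported outside $U$,
$$\big|\hat S(\varpi\mid U)-B_U\|D_\varpi H_U(\theta)\|\big|\le q^{s/2}e^{-2\lambda s}\le B_Ue^{-\lambda r}/4.$$
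If $|\varpi|=i$ and $\hat S(\varpi\mid U)\ge\hat S(\pi_i\mid U)$, then (8.5) gives $\|D_\varpi H_U(\theta)\|\ge e^{-\lambda r}/2$. By Lemma 1 there are at most $4e^{3\lambda r}\le W^r$ such patterns. Induction on $i$ shows that Beam$(U,r)$ keeps every $\pi_i$. Induction along the chain then gives $\mathcal A\in\mathcal U$.

*Step 3 selects $\mathcal A$.* Let $\pi$ have size at most $2s$ and support containing $\mathcal A$. Lemmas 2 and 4 show that $\hat M(\pi)$ is within $\Delta/100$ of $\bar f$ at the restriction of $\pi$ to $\mathcal A$. So $\mathcal A$ is stable.

Suppose that $U\in\mathcal U$ omits some $j\in\mathcal A$. Take $V=\mathcal A$, and extend the two configurations in (C3) by common values on $U\setminus\mathcal A$. The resulting patterns agree on $U$, and their values of $\hat M$ differ by more than $\Delta/2$. Thus every stable set contains $\mathcal A$, and $\mathcal A$ is the unique smallest one.

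*Cost.* The recursion $|\mathcal U_l|\le\sum_{r=1}^l|\mathcal U_{l-r}|W^r$ gives $|\mathcal U_l|\le(2W)^l$. A call to Beam scores at most $spqW^s$ patterns. Each score uses at most $(2q)^s$ values of $\hat M$, and each value costs $O(nKs)$ operations. Updating the list of best distinct patterns costs $e^{O(\lambda s)}$ per pattern. Step 3 makes at most $|\mathcal U|^2q^{4s}$ comparisons. This proves (i).

The analysis of Step 3 did not use (C4). It applies to any family of sets of size at most $s$ that includes $\mathcal A$. Corollary 1 supplies such a family with $e^{O(\lambda s^2)}$ members, which proves (ii). ∎

### Proof of Theorem 4

For binary features the tilt in study $k$ is proportional to $\exp(\sum_jh_j^{(k)}x_j)$. Here $h_j^{(k)}$ is the sum of a common $N(0,\tau^2/2)$ variable $h_{0j}$ and an independent $N(0,\sigma^2/2)$ variable. Take the vectors of Lemma 5 with $m=p-2$ and $v^2=(\sigma^2+\tau^2)/2$, indexing their coordinates by $j=3,\dots,p$.

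We choose the baselines at random and fix them at the end. For each study draw independent uniform signs $\ell_1,\dots,\ell_N$ and $\varepsilon_3,\dots,\varepsilon_p$, suppressing the superscript $k$. A baseline observation is generated as follows.

- Choose $a$ uniformly from $[N]$ and set $X_j=\varepsilon_jz_{aj}$ for $j\ge3$.
- Set $X_2=\ell_a$ with probability $3/4$ and $X_2=-\ell_a$ otherwise.
- Draw $X_1$ uniformly and independently, and set $Y=1/2+\Delta X_1/2+X_2/4$.

Conditions (C1)–(C4) hold for any $\Delta\le1/2$, and $|c_1^{(k)}|\le\Delta/2$.

Put $g_j=\varepsilon_jh_j$ and define $w_a$ and $\bar z$ as in Lemma 5. If $h_2=0$, then for $j\ge3$,
$$c_j=\frac{\varepsilon_j}8\sum_aw_a\ell_a(z_{aj}-\bar z_j).$$
Tilting $X_2$ leaves $E(X_j\mid X_2)$ unchanged and multiplies $\operatorname{var}X_2$ by at least $e^{-2|h_2|}$. So in general $c_j=\varepsilon_jd_j$, where $d_j$ is a function of $(g,\ell,h_2)$ and
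$$1\ge|d_j|\ge\tfrac18e^{-2|h_2|}\Big|\sum_aw_a\ell_a(z_{aj}-\bar z_j)\Big|.$$
Square the lower bound, average over $\ell$ and apply Lemma 5. Since $|d_j|\ge d_j^2$, we get $E\,m^{-1}\sum_j|d_j|\ge4\kappa$ for a constant $\kappa\in(0,1/4]$.

Hence, with probability at least $2\kappa$, the average of $|d_j^{(k)}|$ over $j$ and $k$ is at least $2\kappa$. On that event at least $\kappa m$ features satisfy
$$K^{-1}\sum_k|d_j^{(k)}|\ge\kappa.\tag{8.6}$$
Take $\Delta=\kappa$. Each of these features satisfies the inequality in (i).

For (ii), condition on $h_0$ and on $(g,\ell,h_2)$ in every study. The signs $\varepsilon_j^{(k)}$ are then independent, with log odds $4g_j^{(k)}h_{0j}/\sigma^2$. Let
$$y_j=K^{-1}\sum_k4|g_j^{(k)}h_{0j}|/\sigma^2,\qquad B=8/(\sigma\kappa)^2.$$
Unconditionally, $Ey_j\le4/\sigma^2$. Two applications of Markov's inequality show that, with probability at least $1-\kappa$, at most $\kappa m/2$ features have $y_j>B$. Thus, with probability at least $\kappa$, (i) holds and at least $\kappa m/2$ features satisfy both (8.6) and $y_j\le B$.

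For each such feature, all the $c_j^{(k)}$ are nonnegative with conditional probability at least $e^{-(B+1)K}$. These events are conditionally independent, and each implies the inequality in (ii). A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). So (i) and (ii) hold together with probability at least $\kappa/2$. Some fixed choice of the signs $\ell$ and $\varepsilon$ achieves at least this probability over the tilts. ∎

### Proof of Theorem 5

In study $k$ the features are independent with means $\tanh h_j^{(k)}$. For fixed $k$, the $h_j^{(k)}$ are independent centered normals with variance at most one. Call an $s$-set *good* if, in every study, at most $s/4$ of its members have $|h_j^{(k)}|>2$. Since $P(|h_j^{(k)}|>2)<0.05$, Hoeffding's inequality shows that $\mathcal A$ is good with probability at least $1-Ke^{-s/13}$.

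Fix the tilts and write $\chi_A=\prod_{j\in A}X_j$. If $A,A'$ are good and $|A\cap A'|\le s/2$, then in every study
$$|E\chi_A\chi_{A'}|\le(\tanh2)^{s/2}\le e^{-s/60}\le\nu^2/2.$$

The *null answer* to a query is its value when $Y$ is replaced by an independent fair coin. It differs from the true value by $E\tilde g\chi_{\mathcal A}$, where $\tilde g(x)=\{g(x,1)-g(x,0)\}/2$. Give the null answer whenever it is valid, and the true value otherwise.

For a given query, take a maximal family of good sets with pairwise intersections at most $s/2$ and with $|E\tilde g\chi_A|>\nu$. If it has $J$ members, the Cauchy–Schwarz inequality gives $J^2\nu^2\le J+J^2\nu^2/2$. So $J\le2\nu^{-2}$. Every good set for which the null answer is invalid meets a member of this family in more than $s/2$ points. A uniform $s$-set meets a given one in that many points with probability at most $2^s(s/p)^{s/2}$.

Fix the algorithm's own randomness. Under null answers, its queries and output do not depend on $\mathcal A$. That output equals $\mathcal A$ with probability at most $(4s/p)^{s/2}$. A union bound over the $N$ queries finishes the proof. ∎

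## Appendix

### S1. Proof of Lemma 1

Let $\Lambda_{ja}=\exp\{R\xi_{ja}/\sigma^2-R^2/(2\sigma^2)\}$. A Gaussian change of measure gives
$$D_\pi H(t)=2^{-|\pi|}E\Big[h(t+\xi)\prod_{(j,a)\in\pi}(\Lambda_{ja}-1)\Big].$$
The factors $\Lambda_{ja}-1$ are independent and centered. So the products for distinct patterns are orthogonal, with second moments $(e^{R^2/\sigma^2}-1)^{|\pi|}$. Apply Bessel's inequality to each coordinate of $h$ and sum. The result is at most $e^{iR^2/\sigma^2}E\|h(t+\xi)\|^2\le e^{\lambda i}$. ∎

### S2. Proof of Lemma 2

Put $t'=t+u_\pi+\xi$. For $j\in\mathcal A\setminus U$, (C2) gives
$$Q^{(k)}_{t'}(X_j\ne y_j\mid X_{-j})\le\delta^{-1}\sum_{a\ne y_j}\exp(t'_{ja}-t'_{j,y_j}).$$
The right side does not depend on $X_{-j}$, so it also bounds the probability given $X_U=x$. Its expectation over $\xi$ is at most
$$q\delta^{-1}e^{2L+2-R+\sigma^2}\le e^3q\delta^{-1}e^{-2L}.$$
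Summing over $j$ and using (8.1), the expected conditional probability that $X_{\mathcal A}\ne y$ is at most $e^3\Delta^2/4096\le\Delta^2/200$. On that event $f_k$ differs from $f_k(y)$ by at most $\operatorname{osc}(f_k\mid x)$. Averaging over $k$ gives the claim. ∎

### S3. Proof of Lemma 3

Cornacchia, Mikulincer and Mossel (2025) also use analytic continuation to obtain small-ball bounds under Gaussian shifts. We use Cartan's minimum modulus theorem in the following form (Levin, 1980, Chapter I, Theorem 11).

> Let $G$ be holomorphic on $|z|\le2e\rho$ with $G(0)=1$, and let $0<\omega<3e/2$. Outside a family of discs whose radii sum to at most $4\omega\rho$, every $z$ with $|z|\le\rho$ satisfies
> $$\log|G(z)|\ge-\Big(2+\log\frac{3e}{2\omega}\Big)\log\max_{|z'|\le2e\rho}|G(z')|.$$

We may assume that $\mathcal A$ is nonempty. Let $d\le sq$ be the number of active coordinates, and put $t^*=\theta'+u$. For a real unit vector $v$ on these coordinates, the formula
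$$F(t^*+zv)=E\Big[h(t^*+\xi)\exp\Big(\frac{z\,v\cdot\xi}{\sigma^2}-\frac{z^2}{2\sigma^2}\Big)\Big]$$
defines an entire function of $z$. Its modulus is at most $\exp\{(\operatorname{Im}z)^2/(2\sigma^2)\}$.

Apply the theorem to $G(z)=F(t^*+zv)/F(t^*)$, with $\rho=5L\sqrt r$ and $\omega=e^{-5L}$. Both $\log\{1/|F(t^*)|\}$ and the logarithm of the maximum of $|G|$ are at most
$$3Lr+2e^2\rho^2/\sigma^2\le371L^2r/\sigma^2.$$
Also $3+\log\{3e/(2\omega)\}\le6L$. Hence $|F(t^*+zv)|\ge e^{-\lambda r}$ for all $z\in[0,\rho]$ outside a set of length at most $8\omega\rho$.

The unit ball lies within distance $\rho$ of $u$. So the set
$$\mathcal E=\{w\in\mathbb R^d:\|w\|\le1,\ |F(\theta'+w)|<e^{-\lambda r}\}$$
meets each ray from $u$ in length at most $8\omega\rho$.

Let $\phi$ be the density of $\zeta$. In polar coordinates about $u$ it becomes $\psi(z,v)=z^{d-1}\phi(u+zv)$, for $z>0$. This tends to zero as $z\to\infty$, and $-\partial_z\psi\le e^{2L}\|u+zv\|\psi$. Integrating in $z$ and then over the unit sphere gives
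$$\int\sup_z\psi(z,v)\,dv\le e^{2L}E\|\zeta\|\le e^L\sqrt d.$$
Consequently, by (8.1),
$$P(\zeta\in\mathcal E)\le8\omega\rho\,e^L\sqrt d\le40Lsq\,e^{-4L}\le e^{-2L}.\qquad∎$$

### S4. Proof of Lemma 4

Fix a study and its tilt $t=\theta+\xi^{(k)}$. Let $\hat N,\hat D$ be the sample means of $wY$ and $w$, and let $N,D$ be their expectations. Then $N/D=m_k(t+u_\pi\mid x)$.

Since $\hat N/\hat D\in[0,1]$, including when $\hat D=0$,
$$|\hat N/\hat D-N/D|\le(|\hat N-N|+|\hat D-D|)/D.$$
Given $t$, the expected error is therefore at most $1/(D\sqrt n)$.

We have $D\ge e^{-2Rs}Q_t^{(k)}(X_U=x)$. By (C2) and the chain rule,
$$\frac1{Q_t^{(k)}(X_U=x)}\le\prod_{j\in U}\Big\{\delta^{-1}\sum_a\exp(t_{ja}-t_{j,x_j})\Big\}.$$
Given $\theta$, the factors are independent, and each has mean at most $q\delta^{-1}e^{2L+3}\le e^{3L}$. The bias of $\hat M(\pi\mid x)$ is thus at most $e^{11Ls}/\sqrt n\le e^{-2\lambda s}/2$.

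The $K$ ratios are conditionally independent and lie in $[0,1]$. There are at most $(2pq)^{3s}$ triples $(U,x,\pi)$. By Hoeffding's inequality, the probability that some $\hat M(\pi\mid x)$ differs from its mean by more than $e^{-2\lambda s}/2$ is at most
$$2(2pq)^{3s}\exp\{-e^{\lambda s}\log(ep)/2\}\le\alpha/2.\qquad∎$$

### S5. Proof of Lemma 5

The construction is modeled on the random energy model of Derrida (1981). Put $\beta=v^2/512$ and $N_0=\lfloor e^{\beta m}\rfloor$. Two independent uniform sign vectors have inner product above $m/2$ with probability at most $e^{-m/8}$. So there exist $N_0$ sign vectors whose pairwise inner products are all at most $m/2$. Put them in uniformly random order. For the first $N$ of them, write $w_*=\max_aw_a$.

Gaussian integration by parts and the bound on a Gaussian maximum give
$$v^2E(m-\|\bar z\|^2)=E\,g\cdot\bar z\le E\max_a g\cdot z_a\le vm\sqrt{2\beta}.$$
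Since $\|\bar z\|^2\le m(1+w_*)/2$, it follows that $E(1-w_*)\le1/8$ for every $N$.

Next let $\Psi_N=E\log\sum_{a\le N}e^{g\cdot z_a}$. Then $\Psi_1=0$ and $\Psi_{N_0}\le\beta m+vm\sqrt{2\beta}=33\beta m$. By exchangeability,
$$\Psi_N-\Psi_{N-1}=E\{-\log(1-w_N)\}\ge N^{-1}E\{-\log(1-w_*)\}.$$
For large $m$ we have $\sum_{N=2}^{N_0}N^{-1}\ge\beta m/2$. So some $N$ satisfies $E\{-\log(1-w_*)\}\le66$. For this $N$, Markov's inequality gives
$$P(1/2\le w_*\le1-e^{-264})\ge1/2.$$

Finally, $(z_a-\bar z)\cdot z_a\ge m(1-w_a)/2$, so $\|z_a-\bar z\|^2\ge m(1-w_a)^2/4$. Keeping only the largest weight proves the required bound, with $c_0=e^{-528}/32$, on average over the order. It therefore holds for some fixed order. ∎

## References

Aizenman, M. and Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics* 130, 489–528.

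Anderson, J. A. (1979). Multivariate logistic compounds. *Biometrika* 66, 17–26.

Arpe, J. and Mossel, E. (2008). Multiple random oracles are better than one. arXiv:0804.3817.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *Proceedings of STOC*.

Bühlmann, P., Kalisch, M. and Maathuis, M. H. (2010). Variable selection in high-dimensional linear models: partially faithful distributions and the PC-simple algorithm. *Biometrika* 97, 261–278.

Cacoullos, T. (1982). On upper and lower bounds for the variance of a function of a random variable. *Annals of Probability* 10, 799–809.

Chandrasekaran, G. and Klivans, A. (2025). Learning juntas under Markov random fields. arXiv preprint.

Cornacchia, E., Mikulincer, D. and Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.

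Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Physical Review B* 24, 2613–2626.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society B* 70, 849–911.

Fan, J. and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. *Annals of Statistics* 38, 3567–3604.

Kaas, R. and Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica* 34, 13–18.

Kalai, A. T., Samorodnitsky, A. and Teng, S.-H. (2009). Learning and smoothed analysis. *Proceedings of FOCS*.

Kalai, A. T. and Teng, S.-H. (2008). Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933.

Levin, B. Ya. (1980). *Distribution of Zeros of Entire Functions*, revised edition. American Mathematical Society.

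Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *Journal of the American Statistical Association* 107, 1129–1139.

Ma, T., Ren, Z. and Tseng, G. C. (2017). Variable screening with multiple studies. arXiv:1710.03892.

Mossel, E., O'Donnell, R. and Servedio, R. A. (2004). Learning functions of $k$ relevant variables. *Journal of Computer and System Sciences* 69, 421–434.

Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM* 62, article 13.
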